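# Tight Bounds for Adaptive Data Analysis under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many adaptively chosen statistical queries can be answered from $n$ dependent records with a given rate of strong mixing. If the mixing coefficients satisfy $\alpha(\ell)\le \exp(-\ell^{\kappa})$ with $0<\kappa\le1$, the answer is $\tilde\Theta(n^{1+\kappa})$. If they decay at a summable polynomial rate, it is $\tilde\Theta(n)$. In particular, a trajectory of a stationary Markov chain with spectral gap $\gamma$ supports $\tilde\Omega((\gamma n)^2)$ queries, even when it is much shorter than the mixing time. Earlier guarantees for this setting were linear in $n$. The upper bounds come from a decoupling theorem: on a suitably spaced subsample, the answers of the Gaussian mechanism are close in total variation to its answers on independent records. The lower bounds hold against all mechanisms, with no computational restriction.

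## 1 Introduction

Most guarantees for reusing a dataset require *independent* records. Under that assumption, $n$ records suffice for $\tilde\Omega(n^2)$ queries, each chosen after seeing the earlier answers (Dwork et al., 2015a; Bassily et al., 2016). Over large domains this is optimal (Steinke & Ullman, 2015). Time series and Markov chain output do not meet the assumption.

For dependent data, Kontorovich et al. (2022) observe that the non-adaptive theory is not known to carry over to adaptive queries. Rapoport et al. (2025, Question 1.1) ask how the number of answerable queries depends on the restrictions placed on the distribution and the queries. Existing results either stop at about $n$ queries or require records that are close to independent in total variation. We answer the question for *strong mixing* (Rosenblatt, 1956), the weakest of the classical mixing conditions. Our results are as follows.

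1. We show that Gaussian noise hides strong-mixing dependence from every adaptive analyst (Theorem 1).
2. We deduce an efficient mechanism for $\tilde\Omega(n^{1+\kappa})$ queries when $\alpha(\ell)\le\exp(-\ell^\kappa)$ (Theorem 2). Geometric mixing, and hence a spectral gap, recovers the quadratic rate.
3. We construct sequences whose past and future have correlation at most $e^{-I}$, but on which every mechanism fails within $O(nI\log n)$ queries (Theorem 3). This shows that all of the exponents above are optimal.

## 2 Methods

### 2.1 Basic setup

A mechanism holds records $X_1,\dots,X_n$ from a domain $\mathcal X$. Their joint law is unknown to the mechanism, but the analyst may know it. In round $t=1,\dots,k$ the analyst chooses a query $q_t:\mathcal X\to[-1,1]$, and the mechanism returns an estimate $a_t$ of $P(q_t)$, where
$$P(q)=\frac1n\sum_{i=1}^n E\,q(X_i)\qquad\text{for fixed } q.$$
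The mechanism is *$(\varepsilon,\zeta)$-accurate* for a class of laws if, for every law in the class and every analyst,
$$\Pr\Big[\max_{t\le k}|a_t-P(q_t)|>\varepsilon\Big]\le\zeta .$$
This is the model of Kontorovich et al. (2022). The size of $\mathcal X$ is unrestricted, and all maps are assumed measurable.

For random variables $A,B$, define
$$\alpha(A;B)=\sup_{F,G}\big|\Pr[A\in F,B\in G]-\Pr[A\in F]\Pr[B\in G]\big|\le\tfrac14 .$$
The strong mixing coefficients are $\alpha(\ell)=\max_i\alpha(X_{\le i};X_{\ge i+\ell})$.

**Assumption 1 (Mixing rate).** For a known integer $\tau\ge1$ and a known $\kappa\in(0,1]$, we have $\alpha(\ell)\le\exp(-(\ell/\tau)^\kappa)$ for all $\ell\ge1$.

We assume neither stationarity nor the Markov property.

To see the difficulty, consider the stationary random walk on a $d$-regular expander with at least $d^{2n}$ vertices. It satisfies Assumption 1 with $\kappa=1$ and constant $\tau$. Yet any one record confines every other record to a $d^{-n}$ fraction of the domain. No subsequence of two or more records is close to independent in total variation. We therefore compare the laws of the *answers*.

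### 2.2 A decoupling bound for the Gaussian mechanism

The *Gaussian mechanism* on $Z_1,\dots,Z_m$ answers $q_t$ with $\frac1m\sum_i q_t(Z_i)$ plus fresh $N(0,\sigma^2)$ noise. Let $m$ be a power of two. For a dyadic interval $v\subseteq[m]$ with halves $v_0,v_1$, put $\alpha_v=\alpha(Z_{v_0};Z_{v_1})$.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let $\delta^2=k/(m\sigma)^2$ and $1\le u\le\delta^{-2}$. Suppose that*
$$\alpha_v\le\exp\big(-C_0\,u\,(1+|v|\delta^2)\big)\quad\text{for every dyadic } v \text{ with } |v|\ge2. \tag{1}$$
*Then, for every analyst, the law of the $k$ answers is within total variation distance $6m^3e^{-u}$ of their law on independent records with the same marginals.*

The Supplementary Material (Section A) contains all proofs. On independent records, the answers reveal roughly $|v|\delta^2$ nats about the block $v$. Condition (1) asks that the dependence between its halves be exponentially small in that amount.

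The proof bounds the effect of the dependence by a product of two factors. One is $\alpha_v$. The other is the total weight needed to write the likelihood of the answers as a combination of bounded products $f(Z_{v_0})g(Z_{v_1})$. For Gaussian noise, truncating a single additive statistic controls this weight.

### 2.3 Upper and lower bounds on the number of queries

Our mechanism places $m$ equal intervals in $[n]$, with gaps between them as in a Cantor set. It draws one record uniformly from each interval, once, and runs the Gaussian mechanism on those records. Each answer costs $m\le n$ evaluations of the query.

**Theorem 2.** *Let $\varepsilon,\zeta\in(0,1)$ and*
$$n_*=C_\kappa\,\frac{\tau\,k^{1/(1+\kappa)}}{\varepsilon^2}\,\log^{1+1/\kappa}\!\Big(\frac{2k}{\varepsilon\zeta}\Big),$$
*where $C_\kappa$ depends only on $\kappa$. Under Assumption 1, the mechanism is $(\varepsilon,\zeta)$-accurate for $k$ queries if $n\ge n_*/\varepsilon$. If the records have a common marginal, $n\ge n_*$ suffices.*

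The lower bound holds even for sequences that are already very weakly dependent at lag $\tau$.

**Theorem 3.** *Let $\tau\le n/8$ be a positive integer and let $I\ge\log(n/\tau)$. There are a finite domain and a number*
$$k=O\big((n/\tau)\,I\,\log(n/\tau)\big)$$
*such that no mechanism is $(\frac1{128},\frac13)$-accurate for $k$ queries over the laws with $\alpha(\ell)\le e^{-I}$ for all $\ell\ge\tau$.*

In the construction, each record stores one sign for each of many columns. A typical column looks independent, but a few are periodic. Given a column of period $w$, the analyst uses $\tilde O(wI)$ accurate answers to locate a column of period $w/2$. Repeating this step shrinks the effective sample size until the mechanism fails.

### 2.4 Special cases

Let $k^*(n)$ be the largest number of queries for which $(\frac1{128},\frac13)$-accuracy is achievable on every domain, over all laws with the stated mixing rate.

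**Corollary 1.** *Up to polylogarithmic factors and constants depending on $b$ or $\kappa$, and for $n/\tau$ large, the optimal number of queries is:*

| Bound on $\alpha(\ell)$ | $k^*(n)$ |
|---|---|
| $\ell^{-b}$, with $b>1$ | $n$ |
| $\exp(-(\ell/\tau)^\kappa)$, with $0<\kappa<1$ | $(n/\tau)^{1+\kappa}$ |
| $\exp(-\ell/\tau)$ | $(n/\tau)^2$ |

**Corollary 2.** *Let $X_1,\dots,X_n$ be a stationary Markov chain whose transition operator has $L^2$ norm at most $1-\gamma$ on mean-zero functions. Then*
$$n=O\Big(\frac{\sqrt k}{\gamma\,\varepsilon^2}\log^2\frac{2k}{\varepsilon\zeta}\Big)$$
*steps suffice to answer $k$ adaptive queries with $(\varepsilon,\zeta)$-accuracy.*

*Remark:* The dependence on $k$ and $\gamma$ is optimal up to logarithms among Markov chains as well. Consider the chain that draws a fresh state with probability $\gamma$ and otherwise stays put. Its trajectory is generated from about $\gamma n$ independent records. Over a large enough domain, $N$ independent records support only $O(N^2)$ queries at constant accuracy (Steinke & Ullman, 2015).

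## 3 Related Work

Bassily & Freund (2016) answer about $n$ adaptive queries on dependent data, provided that each query is concentrated. Rapoport et al. (2025) simplify their analysis and prove a matching barrier for noise-addition mechanisms under Hoeffding-type concentration. To our knowledge, this linear rate was the best guarantee in the literature under Assumption 1 or a spectral gap alone. Theorem 2 improves its exponent for every $\kappa>0$.

The closest work is that of Kontorovich et al. (2022), who obtain $\tilde\Omega(n^2)$ queries through differential privacy and give an application to Markov chains. Their error includes a *Gibbs dependence* term, which measures the total variation distance between the marginal of a record and its law given the other records. Quadratic rates also follow under geometric $\beta$-mixing, by coupling a subsequence to independent records (Berbee, 1979; Yu, 1994). Both kinds of coefficient are close to $1$ for the expander walk of Section 2.1. The distinction between $\alpha$- and $\beta$-mixing changes the answer: coupling gives $\tilde\Omega(n^2)$ queries whenever $\beta(\ell)\le\exp(-\ell^\kappa)$, while Theorem 3 rules this out for $\alpha$-mixing with $\kappa<1$.

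Several of our tools come from earlier work. Merlevède et al. (2011) use Cantor-like blocks to prove concentration for a fixed query. Our recursion over halves resembles the analysis of the generator of Impagliazzo et al. (1994), and our product tests are transcript-dependent versions of the Fourier shapes of Gopalan et al. (2015). The first bound in Lemma 1 is a form of the max-information bound of Rogers et al. (2016), proved here with Rényi composition (Bun & Steinke, 2016). We deduce generalization from it as in Dwork et al. (2015b). Lemma 2 adapts the tensorization of maximal correlation (Witsenhausen, 1975). Lemmas 3 and 4 adapt fingerprinting and one-time-pad arguments (Tardos, 2003; Hardt & Ullman, 2014; Steinke & Ullman, 2015; Bun et al., 2017). The decoupling theorem and the period-halving construction are the new ingredients.

## 4 Conclusions

For polynomial, stretched-exponential and geometric strong mixing, the number of answerable queries is now known up to logarithmic factors. For Markov chains, it is governed by the relaxation time $1/\gamma$. Three questions remain open.

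1. The construction in Theorem 3 has unequal marginals and a very large alphabet. Is $n^{1+\kappa}$ still optimal for stationary sequences when $\kappa<1$?
2. What is the optimal dependence on $\varepsilon$, and which logarithms are necessary? Our lower bounds concern a fixed accuracy.
3. Does the Gaussian mechanism on the full sample, without gaps, attain the same rates?

## A Supplementary Material

### A.1 Proof of the decoupling bound

Writing $[0,1]$-valued functions as integrals of indicators gives $|\mathrm{Cov}(f(A),g(B))|\le\alpha(A;B)$. The bound is therefore $4\alpha(A;B)$ for $[-1,1]$-valued functions (Ibragimov, 1962). For complex functions of modulus at most $1$, it follows that
$$|E f(A)g(B)-Ef(A)\,Eg(B)|\le16\,\alpha(A;B).\tag{2}$$

**Normalization.** By fixing its coins, we may take the analyst to be deterministic. Let $r=\lceil\sigma^{-2}\rceil$, $K=kr$ and $\lambda=1/(m\sigma\sqrt r)$. Replace each answer by $r$ observations of $\lambda\sum_iq_t(Z_i)+N(0,1)$. Their sum, multiplied by $\sigma/\sqrt r$, has the law of the original answer. Note that $K\lambda^2=\delta^2$ and $m\lambda\le1$.

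A *strategy on $v\subseteq[m]$* is a family of functions $g_{t,i}(y_{<t},z_i)\in[-\lambda,\lambda]$, for $t\le K$ and $i\in v$. It generates the transcript
$$Y_t=s_t(Y,Z)+\xi_t,\qquad s_t(y,z)=\sum_{i\in v}g_{t,i}(y_{<t},z_i),$$
where the $\xi_t$ are independent standard normals. The density of $Y$ given $Z_v=z$ is $p(y|z)=\varphi(y-s(y,z))$, where $\varphi$ is the standard Gaussian density.

Let $\mu_v$ be the law of $Z_v$, and let $\pi_v$ be the product of its marginals. Under $\pi_v$, let $p(y)$ be the density of $Y$ and let $\bar s_t(y)=E[s_t\mid Y_{<t}=y_{<t}]$. Bayes' formula defines $\bar s_t$ for every $y$. Set
$$\iota(y,z)=\log\frac{p(y|z)}{p(y)},\qquad \Gamma(y,z)=\langle y-\bar s,\;s-\bar s\rangle .$$
We keep these same functions when $Z_v$ has a different law.

**Lemma 1.** *There is a universal constant $C_1$ such that the following holds for $1\le u\le\delta^{-2}$ and $B_v=C_1u(1+|v|\delta^2)$. For every strategy on $v$, under $\pi_v$, we have $\iota\le B_v$ and $|\Gamma|\le B_v$ with probability at least $1-5e^{-u}$.*

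*Proof.* Relabel $v$ as $\{1,\dots,N\}$.

*Step 1: the bound on $\iota$.* Let $p_i$ be the density of $Y$ given $Z_{\le i}$, and let $L_i=\log(p_i(Y)/p_{i-1}(Y))$. Then $\iota=\sum_iL_i$.

Suppose that $z,z'$ differ in one coordinate. The corresponding means differ by at most $2\lambda$ in each round. Integrating out $y_K,\dots,y_1$ in turn gives, for real $h$ with $|h|\ge1$,
$$\int p(y|z)^{1+h}p(y|z')^{-h}\,dy\le e^{2h(h+1)\delta^2}\le e^{4h^2\delta^2}.$$
The pair $(p_i,p_{i-1})$ is an average of such pairs, over $Z_{>i}$ and an independent copy of $Z_i$. Since $(x,x')\mapsto x^{1+h}x'^{-h}$ is convex, we get $Ee^{hL_i}\le e^{4h^2\delta^2}$.

Take $h=\sqrt u/\delta$, so that $h\ge u$. For $x\ge0$ we have $x^{2u}\le(2u/(eh))^{2u}e^{hx}\le(u\delta^2)^ue^{hx}$. Hence
$$E\big(L_i^2e^{|L_i|}\big)^u\le(u\delta^2)^u\,Ee^{2h|L_i|}\le2\,(e^{16}u\delta^2)^u.\tag{3}$$

Let $\mathcal G_i$ be generated by $(Y,Z_{\le i})$. Given $\mathcal G_{i-1}$, the density of $Z_i$ relative to its marginal is $p_i/p_{i-1}$. So $E[e^{-L_i}|\mathcal G_{i-1}]=1$, and
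$$E[e^{L_i}|\mathcal G_{i-1}]=1+R_i,\qquad R_i=E[2\cosh L_i-2\mid\mathcal G_{i-1}]\ge0 .$$
The product $\prod_ie^{L_i}/(1+R_i)$ has mean one. Thus $\iota\le\sum_iR_i+u$, except with probability $e^{-u}$.

Since $2\cosh x-2\le x^2e^{|x|}$, Jensen's inequality and (3) give $\|\sum_iR_i\|_{L^u}\le2e^{16}Nu\delta^2$. By Markov's inequality,
$$\Pr\big[\iota>2e^{17}Nu\delta^2+u\big]\le2e^{-u}.\tag{4}$$

*Step 2: the prediction error $V=\|s-\bar s\|^2$.* Let $f_t$ be the density of $Y_t$ given $(Z,Y_{<t})$, and let $\bar f_t$ be its density given $Y_{<t}$. All signals lie in $[-1,1]$. So the second moments of these densities about $s_t$ are $1$ and at most $5$, respectively. By Cauchy–Schwarz,
$$(s_t-\bar s_t)^2=\Big(\int(x-s_t)(\bar f_t-f_t)\,dx\Big)^2\le12\int\Big(\sqrt{\bar f_t}-\sqrt{f_t}\Big)^2=24\Big(1-\int\sqrt{f_t\bar f_t}\Big).$$
Hence $\int\sqrt{f_t\bar f_t}\le\exp(-(s_t-\bar s_t)^2/24)$. We also have $e^{-\iota/2}=\prod_t\sqrt{\bar f_t(Y_t)/f_t(Y_t)}$, so successive conditioning gives $Ee^{V/24-\iota/2}\le1$. Therefore
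$$\Pr[V>12\iota+24u]\le e^{-u}.\tag{5}$$

*Step 3: the bound on $\Gamma$.* We have $\Gamma=V+M$ with $M=\langle\xi,s-\bar s\rangle$, and $Ee^{\pm M-V/2}=1$. So $|\Gamma|\le\frac32V+u$, except with probability $2e^{-u}$. Combining this with (4) and (5) proves the lemma. ∎

**Theorem 1 (restated).** *If $1\le u\le\delta^{-2}$ and (1) holds, the answers on $Z$ and on independent records with the same marginals are within total variation distance $6m^3e^{-u}$.*

*Proof.* Take $C_0=3C_1+1$. A *product test on $v$* is a function $\Phi(y,z)=\prod_{i\in v}\phi_i(y,z_i)$ with complex factors of modulus at most $1$. Define
$$\Delta_v=\sup\big|E_{\mu_v}\Phi(Y,Z)-E_{\pi_v}\Phi(Y,Z)\big|,$$
where the supremum is over strategies and product tests on $v$. For singletons, $\Delta_v=0$. Fix a dyadic $v$ with halves $v_0,v_1$, and fix a strategy on $v$.

*Step 1: independent halves.* Fix $z_{v_1}$ and put $y'_t=y_t-\sum_{i\in v_1}g_{t,i}(y_{<t},z_i)$. The prefix $y_{\le t}$ can be recovered recursively from $y'_{\le t}$. So $Y'$ is the transcript of a strategy on $v_0$. Any product test on $v$ becomes a product test on $v_0$, because the factors indexed by $v_1$ now depend only on the transcript.

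Consequently, when the halves are independent, replacing $\mu_{v_0}$ by $\pi_{v_0}$ changes $E\Phi$ by at most $\Delta_{v_0}$. The same argument applies to $v_1$. For every product test,
$$\big|E_{\mu_{v_0}\otimes\mu_{v_1}}\Phi-E_{\pi_v}\Phi\big|\le\Delta_{v_0}+\Delta_{v_1}.\tag{6}$$

*Step 2: a cutoff.* Write $B=B_v$ and let $\chi=\frac1{2B}\mathbf 1_{[-B,B]}*\mathbf 1_{[-2B,2B]}$. Then $0\le\chi\le1$, and $\chi=1$ on $[-B,B]$.

By Plancherel's theorem and Cauchy–Schwarz, a convolution $f*g$ of $L^2$ functions equals $\int e^{\mathrm i\omega x}\nu(\omega)\,d\omega$ with $\|\nu\|_1\le\|f\|_2\|g\|_2$. Multiplying $f*g$ by $e^x$ is the same as multiplying each of $f$ and $g$ by $e^x$. Therefore
$$\chi(x)=\int e^{\mathrm i\omega x}\nu_0(\omega)\,d\omega,\qquad e^x\chi(x)=\int e^{\mathrm i\omega x}\nu_1(\omega)\,d\omega,$$
with $\|\nu_0\|_1\le\sqrt2$ and $\|\nu_1\|_1\le\sqrt2e^{3B}$.

For fixed $y$, the statistic $\Gamma$ is a sum of functions of single records. So $e^{\mathrm i\omega\Gamma}\Phi$ is a product test whenever $\Phi$ is, and (6) gives
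$$\big|E_{\mu_{v_0}\otimes\mu_{v_1}}\chi(\Gamma)\Phi-E_{\pi_v}\chi(\Gamma)\Phi\big|\le\sqrt2\,(\Delta_{v_0}+\Delta_{v_1}).\tag{7}$$

*Step 3: dependent halves.* Expanding the square gives $p(y|z)=\varphi(y-\bar s)\,e^{\Gamma}\,e^{-\|s-\bar s\|^2/2}$. The last factor is a Gaussian characteristic function. With $\eta\sim N(0,I_K)$, we obtain
$$p(y|z)\,\chi(\Gamma)\,\Phi=\varphi(y-\bar s)\int\nu_1(\omega)\;E_\eta\Big[e^{\mathrm i\omega\Gamma+\mathrm i\langle\eta,\,s-\bar s\rangle}\,\Phi\Big]\,d\omega .$$
For fixed $y,\omega,\eta$, the bracket has the form $f(z_{v_0})g(z_{v_1})$ with $|f|,|g|\le1$. The factor $\varphi(y-\bar s)$ does not depend on $z$. It integrates to one, because $\bar s_t$ depends only on $y_{<t}$. By (2) and Fubini's theorem,
$$\big|E_{\mu_v}\chi(\Gamma)\Phi-E_{\mu_{v_0}\otimes\mu_{v_1}}\chi(\Gamma)\Phi\big|\le16\sqrt2\,\alpha_ve^{3B}\le23e^{-u}.\tag{8}$$

*Step 4: removing the cutoff.* Let $e_v$ be the sum of the final bounds in (7) and (8). Lemma 1 gives $E_{\pi_v}(1-\chi(\Gamma))\le5e^{-u}$. Applying (7) and (8) with $\Phi=1$ then gives $E_{\mu_v}(1-\chi(\Gamma))\le5e^{-u}+e_v$. Splitting a general test as $\chi(\Gamma)\Phi+(1-\chi(\Gamma))\Phi$, we conclude that
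$$\Delta_v\le2e_v+10e^{-u}\le3(\Delta_{v_0}+\Delta_{v_1})+56e^{-u}.$$

Induction over the $\log_2m$ levels yields $\Delta_{[m]}\le\frac{56}5\,6^{\log_2m}e^{-u}\le12m^3e^{-u}$. Every $\pm1$-valued function of $y$ is a product test. So the total variation distance is at most $\Delta_{[m]}/2$. ∎

### A.2 Proof of the upper bound

**Theorem 2 (restated).** *Under Assumption 1, $(\varepsilon,\zeta)$-accuracy for $k$ queries is achieved if $n\ge n_*/\varepsilon$, or if $n\ge n_*$ and the marginals are equal.*

*Proof.* *Parameters.* Let $C_2=32(2C_1+1)$, $u=C_3\log(2k/(\varepsilon\zeta))$ and $\sigma^2=\varepsilon^2/(32u)$. Let $m$ be the smallest power of two that is at least $C_2uk^{1/(1+\kappa)}/\varepsilon^2$. Choose the universal constant $C_3$ large enough that
$$(6m^3+9k)e^{-u}\le\zeta .$$
In particular, $\log_2m\le u$. Our choices give
$$m\delta^2=\frac{32ku}{m\varepsilon^2}\le k^{\kappa/(1+\kappa)}.\tag{9}$$
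Since $\kappa\le1$, they also give $u\delta^2\le1$ and $B_{[m]}+u\le m\varepsilon^2/32$.

*Placement.* Between the two halves of each dyadic block of $N$ intervals, leave
$$g_N=\big\lceil\tau\,(C_0u(1+N\delta^2))^{1/\kappa}\big\rceil$$
positions unused. There are $m/N$ such blocks. By (9), $(m/N)(N\delta^2)^{1/\kappa}\le(m\delta^2)^{1/\kappa}\le k^{1/(1+\kappa)}$. Summing over $N=2,4,\dots,m$, the total length of the gaps is
$$G=O_\kappa\big(\tau u^{1/\kappa}(m+k^{1/(1+\kappa)}\log_2m)\big)=O_\kappa(\tau u^{1/\kappa}m).$$
Choose $C_\kappa$ so that $n_*\ge4(G+m)$. Give each of the $m$ intervals length $\lfloor(n-G)/m\rfloor\ge1$. Let $Z_i$ be a record drawn uniformly from the $i$th interval, with the positions chosen independently.

Given $X$, the variables $Z_{v_0}$ and $Z_{v_1}$ are independent. Their conditional probabilities are $[0,1]$-valued functions of the records on the two sides of a gap. Hence $\alpha_v\le\alpha(g_{|v|})$, and (1) holds.

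Put $\bar P(q)=\frac1m\sum_iEq(Z_i)$. If the marginals are equal, then $\bar P=P$. In general at most $G+m$ positions are unused, so $|\bar P(q)-P(q)|\le2(G+m)/n$. This is at most $\varepsilon/2$ when $n\ge n_*/\varepsilon$.

*Accuracy.* First suppose that the $Z_i$ are independent. Let $F$ be the event that $|\frac1m\sum_iq_t(Z_i)-\bar P(q_t)|>\varepsilon/4$ for some $t$. If the transcript were independent of $Z$, Hoeffding's inequality would bound the probability of $F$ by $2ke^{-m\varepsilon^2/32}$. The true joint law has density $e^\iota$ relative to that product law. By Lemma 1,
$$\Pr[F]\le5e^{-u}+2k\,e^{B_{[m]}-m\varepsilon^2/32}\le(5+2k)e^{-u}.$$
The probability that some noise term exceeds $\varepsilon/4$ in absolute value is at most $2ke^{-u}$. So $\max_t|a_t-\bar P(q_t)|\le\varepsilon/2$, except with probability $9ke^{-u}$.

This last event depends only on the answers. By Theorem 1, on the actual dependent records it fails with probability at most $(9k+6m^3)e^{-u}\le\zeta$. ∎

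### A.3 Proof of the lower bound

Let $n_0\ge8$ be the largest power of two that is at most $n/\tau$. Put
$$H=4I,\qquad w_j=2^{-j}n_0,\qquad N_j=w_j/8,$$
and let $J$ be the least $j\ge0$ with $N_j\le6H$. The numbers $N_0,\dots,N_J$ are positive integers. The *density* of a set $E\subseteq\{\pm1\}^N$ is $|E|/2^N$.

**The construction.** We define random *columns* in $\{\pm1\}^{n_0}$, arranged in layers $0,\dots,J$. Split $[n_0]$ into consecutive *$j$-windows* of length $N_j$, and give them types $1,\dots,8$ cyclically.

Layer $0$ has a single column of independent uniform signs. For $j<J$, layer $j+1$ has one column for every tuple $(\mathsf C,E_1,\dots,E_8)$. Here $\mathsf C$ is the name of a column of layer $j$, and each $E_r\subseteq\{\pm1\}^{N_j}$ has density at most $e^{-H}$. This column is generated as follows.

- A $j$-window of type $r$ *passes* if the restriction of column $\mathsf C$ to it lies in $E_r$.
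- The *link* between positions $i$ and $i+w_{j+1}$ is *open* if every $j$-window contained in $[i,i+w_{j+1}]$ passes. There are at least three such windows, since $w_{j+1}=4N_j$.
- Each connected component of the graph of open links receives one uniform sign. Given the lower layers, these signs are independent across components and columns.

Let $W_i$ list the signs at position $i$ in all columns. Two properties are immediate.

**(a)** In a column of layer $j$, any $w_j$ consecutive signs are independent and uniform.

**(b)** Suppose that column $\mathsf C$ of layer $j$ has period $w_j$, and its restriction to the first window of type $r$ lies in $E_r$ for each $r$. Then column $(\mathsf C,E_1,\dots,E_8)$ has period $w_{j+1}$.

**Lemma 2.** *For every $i$, we have $\alpha(W_{\le i};W_{>i})\le e^{-I}$.*

*Proof.* Fix the cut after position $i$. Let $A_j$ and $A'_j$ consist of layers $0,\dots,j$ on its left and right. Let $\rho_j$ be their maximal correlation: the least number with $|\mathrm{Cov}(f(A_j),g(A'_j))|\le\rho_j\|f\|_2\|g\|_2$ for all real $f,g$. Then $\rho_0=0$. We show that $\rho_{j+1}\le\rho_j+e^{-H/2}$.

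In layer $j+1$, delete the links that cross the cut, and call the resulting components *segments*. A link depends only on windows between its endpoints. So the left segments are determined by $A_j$, and the right segments by $A'_j$.

Within a column, the links of each residue class modulo $w_{j+1}$ form a path, which crosses the cut at most once. Distinct crossing links therefore touch distinct segments. Given $(A_j,A'_j)$, the signs of all segments are independent and uniform, except that two segments joined by an open crossing link have the same sign.

Let $f(A_{j+1})$ and $g(A'_{j+1})$ have mean zero. Expand $f$ as a multilinear polynomial in the signs of the left segments, with coefficients depending on $A_j$. For a set $F$ of crossing links, let $f_F(A_j)$ be the coefficient of the product of the signs of the left segments touched by $F$. Define $g_F(A'_j)$ in the same way. A left monomial times a right monomial has nonzero conditional mean only when their segments are matched by open links. Hence
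$$E[fg]=\sum_FE\big[f_F\,g_F\,\mathbf 1\{\text{all links in }F\text{ are open}\}\big].$$
Parseval's identity gives $\sum_F\|f_F\|_2^2\le\|f\|_2^2$, and likewise for $g$.

The functions $f_\emptyset$ and $g_\emptyset$ have mean zero, so the term $F=\emptyset$ is at most $\rho_j\|f_\emptyset\|_2\|g_\emptyset\|_2$ in absolute value.

For $F\ne\emptyset$, choose a link in $F$. At most one of its windows straddles the cut, so another lies entirely on one side, say the left. The event $O$ that this window passes is determined by $A_j$. By (a), it has probability at most $e^{-H}$. The absolute value of the term is at most
$$E\big[|f_F|\mathbf 1_O|g_F|\big]\le E\big[|f_F|\mathbf 1_O\big]\,E|g_F|+\rho_j\|f_F\|_2\|g_F\|_2\le(e^{-H/2}+\rho_j)\|f_F\|_2\|g_F\|_2 .$$
Cauchy–Schwarz over $F$ proves the recursion. Finally, $\alpha(W_{\le i};W_{>i})\le\rho_J\le Je^{-2I}\le e^{-I}$, since $J\le n_0\le e^I$. ∎

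**A tracing procedure.** Fix $N\ge1$, parameters $u,h\ge1$, and a hidden vector $b\in\{\pm1\}^N$. Let $T=\lceil216^2Nuh\rceil$ and $\theta=\sqrt{2Tu}$. Initially all cells $c\in[N]$ are active, with scores $G_{c,+1}=G_{c,-1}=0$. In round $t\le T$, with active set $\mathcal A_t$:

1. Draw $p_t$ uniformly from $[-1,1]$. Draw independent signs $z_{t,c,s}$ with mean $p_t$, for $c\in[N]$ and $s=\pm1$.
2. A responder sees $(z_{t,c,b_c})_{c\in\mathcal A_t}$ and replies with $a_t\in[-1,1]$. It may also know $b$ and all earlier rounds.
3. Add $a_t(z_{t,c,s}-p_t)$ to $G_{c,s}$, for each active $c$ and each $s$.
4. If an active cell has $|G_{c,s}|>\theta$ for some $s$, retire it with such an $s$ as its label.

Call a reply *accurate* if $|a_t-\bar z_t|\le\frac18$, where $\bar z_t=\frac1{2N}\sum_{c\in\mathcal A_t}\sum_sz_{t,c,s}$. At the end, put $D_c=G_{c,+1}-G_{c,-1}$ and
$$E_*=\{b'\in\{\pm1\}^N:\langle b',D\rangle\ge T/24\}.$$

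**Lemma 3.** *The set $E_*$ always has density at most $e^{-h}$. Except with probability $(2N+3)e^{-u}$, both of the following hold: every retired cell $c$ has label $b_c$; and if all replies are accurate and fewer than $N/2$ cells retire, then $b\in E_*$.*

*Proof.* Scores never exceed $\theta+2\le2\theta$ in absolute value, so $\|D\|^2\le32NTu$. By Hoeffding's inequality, the density of $E_*$ is at most $\exp(-T/(192^2Nu))\le e^{-h}$.

Given the past, $p_t$ and $a_t$, the unseen signs $z_{t,c,-b_c}$ are independent with mean $p_t$. By the maximal Azuma–Hoeffding inequality, except with probability $(2N+1)e^{-u}$, no score $G_{c,-b_c}$ ever leaves $[-\theta,\theta]$, and at the end
$$\sum_cG_{c,-b_c}\le\sqrt{2NTu}.\tag{10}$$
In that case all labels are correct.

Now condition on the past. Let $\psi(p)=E[a_t|p_t=p]$ and $Q_t=\sum_{c\in\mathcal A_t}(z_{t,c,b_c}-p_t)-2p_t$. Differentiating the law of the visible signs gives
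$$E[a_tQ_t\mid p_t=p]=(1-p^2)\psi'(p)-2p\psi(p)=\frac{d}{dp}\big[(1-p^2)\psi(p)\big].$$
Integrating over $p$ shows that $E[a_tQ_t]=0$. Hoeffding's lemma gives $Ee^{xQ_t}\le e^{x^2(N+4)/2}$ for real $x$. Therefore
$$Ee^{xa_tQ_t}\le E\big[e^{|xQ_t|}-|xQ_t|\big]\le2E\cosh(xQ_t)-1\le e^{x^2(N+4)}\le e^{5Nx^2}.$$
Also $p_t\bar z_t\in[-1,1]$ has conditional mean $|\mathcal A_t|/(3N)$. Thus, except with probability $2e^{-u}$,
$$\sum_ta_tQ_t\ge-2\sqrt{5NTu},\qquad\sum_tp_t\bar z_t\ge\sum_t\frac{|\mathcal A_t|}{3N}-\sqrt{2Tu}.\tag{11}$$

Suppose that all replies are accurate and fewer than $N/2$ cells retire. Then (11) gives $\sum_tp_ta_t\ge T/6-T/8-\sqrt{2Tu}$. We also have $\sum_cG_{c,b_c}=\sum_ta_tQ_t+2\sum_tp_ta_t$. With (10) and (11), this yields
$$\langle b,D\rangle=\sum_c(G_{c,b_c}-G_{c,-b_c})\ge T/12-9\sqrt{NTu}\ge T/24 .\qquad∎$$

**Hiding the queries.** Let $U_1,\dots,U_n$ take values in a finite set $\mathcal U$. Consider queries $g_t:[n]\times\mathcal U\to\{-1,0,1\}$, where the target of a fixed query $g$ is $\frac1n\sum_iEg(i,U_i)$. A *value-only* mechanism receives just the vector $(g_t(i,U_i))_{i\le n}$ in round $t$.

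**Lemma 4.** *Suppose that an analyst asking $k$ queries makes every value-only mechanism err by more than $\varepsilon$ with probability greater than $\zeta$. Then, on a suitable finite domain, no mechanism is $(\varepsilon,\zeta)$-accurate for $k$ queries over the laws whose mixing coefficients are at most those of $U$.*

*Proof.* Identify $\{-1,0,1\}$ with $\mathbb Z_3$, and let $\mathcal X=[n]\times\mathcal U\times\mathbb Z_3^k$. Draw independent uniform permutations $\Pi_i$ of $\mathcal U$ and independent uniform pads $R(i,w)\in\mathbb Z_3^k$. Define
$$X_i=\big(i,\;\Pi_iU_i,\;R(i,\Pi_iU_i)\big),\qquad h_t(i,w)=g_t(i,\Pi_i^{-1}w)+R(i,w)_t,$$
and ask $q_t(i,w,x)=h_t(i,w)-x_t$, with arithmetic in $\mathbb Z_3$. For fixed $(\Pi,R)$, each $X_i$ is a function of $U_i$, and $q_t(X_i)=g_t(i,U_i)$ identically. So the targets are unchanged and the mixing coefficients do not increase.

Now average over $(\Pi,R)$. The labels and pads in the sample are uniform and independent of $U$. At the $n$ sampled pairs $(i,w)$, the table $h_t$ is determined by the sample and the values $g_t(i,U_i)$. Its other entries are fresh uniform symbols. A value-only mechanism can therefore simulate any given mechanism exactly. The given mechanism thus fails with probability greater than $\zeta$ on average, and hence for some fixed $(\Pi,R)$. ∎

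**Theorem 3 (restated).** *For some $k=O((n/\tau)I\log(n/\tau))$ and some finite domain, no mechanism is $(\frac1{128},\frac13)$-accurate for $k$ queries over the laws with $\alpha(\ell)\le e^{-I}$ for $\ell\ge\tau$.*

*Proof.* Form $U_1,\dots,U_n$ by repeating each $W_i$ exactly $\tau$ times and appending constant records. By Lemma 2, $\alpha(\ell)\le e^{-I}$ for $\ell\ge\tau$. Our queries treat all copies of a position alike and vanish on the appended records. Put $\vartheta=\tau n_0/n>\frac12$ and $u=4\log n_0$. By Lemma 4, it suffices to defeat value-only mechanisms.

*One run.* Suppose that the analyst knows the name of a layer-$j$ column $\mathsf C$ with period $w_j$. Fix a type $r$. Let $b\in\{\pm1\}^{N_j}$ be the common restriction of $\mathsf C$ to the $j$-windows of type $r$.

The analyst runs the tracing procedure with $N=N_j$. In round $t$, its query has value $z_{t,c,s}$ on a record at the $c$th position of a type-$r$ window, provided that $c$ is active and the record has sign $s$ in column $\mathsf C$. On all other records the value is $0$.

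Of the new randomness in this round, the mechanism sees only $(z_{t,c,b_c})_{c\in\mathcal A_t}$. By (a), the target is $\vartheta\bar z_t/8$. The analyst multiplies the answer by $8/\vartheta$ and clips it to $[-1,1]$. An answer with error at most $\frac1{128}$ then gives an accurate reply. Lemma 3 applies conditionally on $W$ and the earlier runs.

*Halving the period.* The column of layer $0$ trivially has period $w_0=n_0$. For $j<J$, the analyst performs one run with $h=H$ for each type $r$.

If at least half of the cells retire, let $E_r$ be the set of vectors that agree with their labels. Its density is at most $2^{-N_j/2}\le e^{-H}$. Otherwise let $E_r=E_*$, which also has density at most $e^{-H}$. The analyst then moves to the column $(\mathsf C,E_1,\dots,E_8)$.

Suppose that all answers so far have error at most $\frac1{128}$ and no exceptional event of Lemma 3 has occurred. Then each $E_r$ contains the corresponding $b$. By (b), the new column has period $w_{j+1}$.

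*The last query.* In layer $J$, the analyst performs one run on type $1$ with $h=N_J$. Now $E_*$ has density less than $2^{-N_J}$, so it is empty. Under the same proviso, at least half of the cells retire, all with correct labels.

The analyst draws a uniform sign $\varsigma$. Its last query equals $\varsigma$ on a record that sits at a retired cell of a type-$1$ window and whose sign in the current column differs from the label. It equals $0$ elsewhere. This query vanishes on the sample, so the answer is independent of $\varsigma$. Its target has sign $\varsigma$ and magnitude at least $\vartheta/32>\frac1{64}$. The error therefore exceeds $\frac1{128}$ with conditional probability at least $\frac12$.

*Counting.* There are $8J+1\le8\log_2n_0+1$ runs, each exceptional with probability at most $(2N_0+3)n_0^{-4}\le n_0^{-3}$. The total is less than $0.05$. So all answers are within $\frac1{128}$ of their targets with probability at most $0.55<\frac23$. Since $N_J\le\min(n_0,6H)$, the number of queries is
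$$O\Big(uH\sum_{j<J}N_j+uN_J^2\Big)=O(n_0I\log n_0).\qquad∎$$

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* For the last two rows, Theorem 2 gives $k^*=\tilde\Omega((n/\tau)^{1+\kappa})$. Conversely, apply Theorem 3 with $I=(n/\tau)^\kappa+\log(n/\tau)$. Its laws satisfy Assumption 1: use $\alpha(\ell)\le\frac14\le e^{-1}$ for $\ell<\tau$, and $\alpha(\ell)\le e^{-I}$ for $\tau\le\ell<n$.

For the first row, Theorem 3 with $\tau=1$ and $I=b\log n$ gives $k^*=O_b(n\log^2n)$. For achievability we compare with an oracle, as Rapoport et al. (2025) do. For every fixed query,
$$\mathrm{Var}\Big(\frac1n\sum_iq(X_i)\Big)\le\frac{1+8\sum_\ell\alpha(\ell)}n=O_b(1/n).$$
The oracle answers $P(q_t)+N(0,\sigma^2)$, so the queries it receives are independent of $X$. By the chain rule, the Kullback–Leibler divergence of its law of $(X,a_1,\dots,a_k)$ from that of the Gaussian mechanism on all $n$ records is $O_b(k/(n\sigma^2))$.

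Take $\sigma^2=c/\log n$ and $k=\lfloor c_bn/\log n\rfloor$, with sufficiently small constants. The oracle is then accurate with probability at least $\frac56$. By Pinsker's inequality, the two laws are within total variation distance $\frac16$. ∎

*Proof of Corollary 2.* By the Markov property, the covariance between an event of $X_{\le i}$ and an event of $X_{\ge i+\ell}$ equals the covariance between their conditional probabilities given $X_i$ and $X_{i+\ell}$. This is at most $(1-\gamma)^\ell\le e^{-\gamma\ell}$ in absolute value. Apply the equal-marginal case of Theorem 2 with $\kappa=1$ and $\tau=\lceil1/\gamma\rceil$. ∎
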